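# The Individual Price of Fairness in Budget-Feasible Allocations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents have additive valuations and budgets, and goods may be left unallocated, fairness is known to cost at most half of the maximum Nash welfare. We ask how much it can cost a single agent, compared with her own value in a maximum Nash welfare allocation (assumed positive). With $n$ agents, envy-freeness up to any good (EFx) costs a factor of exactly $n$ in the worst case, even if the budgets are equal. Our main result concerns envy-freeness up to one good (EF1). If the budgets are within a factor $R\le n$ of each other, the worst-case factor is $\exp(\Theta(\sqrt{\log n\cdot\log 2R}))$. For equal budgets it is therefore larger than every power of $\log n$ and smaller than every power of $n$. The upper bound is attained by an allocation that also keeps half of the maximum Nash welfare. For envy-free allocations of divisible goods, the factor tends to $e$ if the budgets are equal, and is $\exp(\Theta(\sqrt{\log n}))$ for every fixed $R>1$.

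## 1 Introduction

Suppose that goods have been assigned so as to maximize the Nash welfare, the geometric mean of the agents' values, and that the assignment must now be changed to limit envy. The usual measure of the damage is the loss in Nash welfare. This says little to any one of the $n$ agents, since a geometric mean that falls by a factor of $2$ can hide a factor of $2^n$ in one of its terms.

For additive valuations without constraints, nobody has much to fear. A maximum Nash welfare allocation is already envy-free up to one good (EF1) [4]. Caragiannis, Gravin and Huang [3, Lemma 2] showed that, after donating some goods, one can reach envy-freeness up to any good (EFx) while *every* agent keeps half of her value.

Now let goods have costs and agents have budgets, as in Wu, Li and Gan [11]. The optimum then need not be EF1. Garbea, Gkatzelis and Tan [7] found EFx allocations with a constant fraction of the optimal Nash welfare for two and three agents. Their two-agent result is again proved agent by agent: neither agent loses more than half of her value. Barman and Suzuki [2] later obtained EFx with half of the optimal Nash welfare for any number of agents with subadditive valuations, which covers budgets (see also [10, Corollary 5.3]). Their guarantee is an aggregate one, and they remark that the individual guarantee of [3] may not be achievable in their setting. This leads to our question:

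> Under budget constraints, what fraction of her maximum Nash welfare value can be promised to every agent by a fair allocation?

**Our Results.** We call the reciprocal of this fraction the *individual price* of the fairness notion. We determine it in terms of $n$ and the ratio $R$ between the largest and smallest budgets. Throughout, valuations are additive, allocations may be partial, and the optimal Nash welfare is positive.

| | $R=1$ | fixed $R>1$ | $R\ge n$ |
|---|---|---|---|
| EFx | $n$ | $n$ | $n$ |
| EF1 | $e^{\Theta(\sqrt{\log n})}$ | $e^{\Theta(\sqrt{\log n})}$ | $n$ |
| Envy-free, divisible goods | tends to $e$ | $e^{\Theta(\sqrt{\log n})}$ | $n$ |

In Section 3 we show that the price of EFx is exactly $n$. So the factor $2$ in [7], unlike the one in [3], reflects the number of agents. The price of EF1 is also $n$ once $R\ge n$.

Section 4 contains the main result. For all $n\ge2$ and $1\le R\le n$, the price of EF1 is
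$$\exp\Big(\Theta\big(\sqrt{\log n\cdot \log 2R}\,\big)\Big),$$
with absolute constants in the exponent. The lower bound comes from a cascade, in which agents who have been impoverished for the sake of fairness force a larger loss on someone else. For the upper bound, we construct an allocation in which each impoverished agent can be charged to many other agents. This allocation also has half of the optimal Nash welfare, so the individual guarantee comes on top of the best aggregate guarantee we know for EF1 under budgets [2, 10].

In Section 5 we consider divisible goods. With equal budgets the cascade disappears and every agent can keep a $1/e$ fraction, which is optimal as $n$ grows. Any fixed ratio $R>1$ brings the cascade back.

Our positive results are existence results, and we make no claims about running time.

**Additional related work.** Procedure 1 below is the set-growing method of [2], which builds on the minimal envied sets of Chaudhury et al. [5], with a threshold added. From [7] we take two ideas: trimming a bundle in order of density, and protecting each agent with one valuable good. Our lower bounds elaborate on the three-good example of [7]. Exchange arguments for the budget-feasible optimum appear in [11]. Hu, Mei and Zhang [9] repair an EF1 violation by giving the offending set, minus one good, to the agent who complains, and Lemma 5 contains a step of this kind.

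Abebe et al. [1] measure truthful matching mechanisms by their per-agent approximation of the Nash bargaining solution. They find the rate $2^{\Theta(\sqrt{\log n})}$ for a different quantity, namely how much an agent can lose in that solution when other agents leave. Cole, Gkatzelis and Goel [6] scale down the optimal divisible bundles by factors of at most $e$ to obtain truthfulness. We use different scaling factors to obtain envy-freeness. Aggregate guarantees for envy-free fractional allocations are given by Garg, Tao and Végh [8].

## 2 Preliminaries

There are $n$ agents and a finite set of goods. Good $g$ has cost $c(g)\ge0$. Agent $i$ has a budget $B_i>0$ and values $v_i(g)\ge0$. Costs and values extend additively to sets. A set $S$ is *affordable* for $i$ if $c(S)\le B_i$.

An *allocation* $X=(X_1,\dots,X_n)$ consists of disjoint bundles, each affordable for its holder. It need not use all the goods. Its Nash welfare is $\mathrm{NSW}(X)=(\prod_i v_i(X_i))^{1/n}$. We use the fairness notions of [7].

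**Definition 1.** An allocation $X$ is *EF1* if, for all agents $i,j$ and every nonempty $S\subseteq X_j$ affordable for $i$, some $g\in S$ satisfies $v_i(S\setminus\{g\})\le v_i(X_i)$. It is *EFx* if this inequality holds for every $g\in S$.

We write $O$ for an allocation of maximum Nash welfare, and assume $\mathrm{NSW}(O)>0$. We say that $i$ *owns* the goods of $O_i$, whoever holds them in the allocation under discussion. After scaling, $v_i(O_i)=1$ for all $i$, and the smallest budget is $1$.

**Definition 2.** The *individual price* of a fairness notion $\mathcal F$ is
$$\mathrm{IP}_{\mathcal F}(n,R)=\sup\ \min_{X\text{ satisfying }\mathcal F}\ \max_i\ \frac{v_i(O_i)}{v_i(X_i)} .$$
The supremum is over all instances with at most $n$ agents and budgets in $[1,R]$, and over all choices of $O$.

This quantity is nondecreasing in $n$ and $R$. In our examples, all unspecified values are zero. We certify optimality with the following standard argument, which also shows that our lower bounds do not depend on the choice of optimum. It applies to divisible goods as well.

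**Lemma 1.** Let $O$ be an allocation of all the goods with $v_i(O_i)=1$ for all $i$. Suppose there are prices $\pi(g)\ge0$ such that
$$v_i(S)-\pi(S)\le v_i(O_i)-\pi(O_i)$$
whenever $S$ is affordable for $i$. Then $O$ maximizes the Nash welfare, and every maximizer gives every agent value $1$.

*Proof.* For any allocation $X$, summing the inequalities with $S=X_i$ gives $\sum_i v_i(X_i)\le n$. Apply the AM–GM inequality and its equality case. ∎

## 3 Instances with Linear Individual Price

We begin with two instances in which $n-1$ agents together force a large loss on the remaining one.

**Theorem 1.** For $n\ge2$, we have $\mathrm{IP}_{\rm EFx}(n,1)\ge n$ and $\mathrm{IP}_{\rm EF1}(n,n)\ge n$.

*Proof.* In both instances, each of the agents $1,\dots,n-1$ has budget $1$ and owns one good of cost $1$, value $1$ and price $0$. The remaining agent is agent $0$.

*EFx.* Agent $0$ has budget $1$ and owns goods $g_1,\dots,g_n$, each with cost, value and price $1/n$. Agent $i\ge1$ values $g_i$ at $1+1/n$ and the other goods of agent $0$ at $1/n$. Her own good fills her budget, so Lemma 1 applies.

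If agent $0$ holds two of her goods, one of them is some $g_i$ with $i\le n-1$. Agent $i$ then has value at most $1$. She can afford the pair, and she prefers $g_i$ alone to her bundle. So in an EFx allocation agent $0$ has value at most $1/n$.

*EF1.* Agent $0$ has budget $n$ and owns $n^2$ goods, each with cost $1/(n+1)$ and with value and price $1/n^2$. Every other agent values each of them at $x=\frac1{n+1}+\frac1{n^2}$. For such an agent, value minus price is at most cost for every good, so Lemma 1 applies. Note that $nx>1$.

Suppose agent $0$ holds $n+1$ of her goods in an EF1 allocation. Everyone can afford this set, so every other agent has value at least $nx$. Such an agent cannot hold her own good, which fills her budget and is worth only $1$. She therefore holds at least $n$ goods of agent $0$. This requires $(n+1)+n(n-1)>n^2$ goods, a contradiction. So agent $0$ has value at most $1/n$. ∎

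### 3.1 A Matching Upper Bound: Procedure 1

Fix a threshold $\tau\ge0$. Given the current allocation $X$, agent $i$ *wants* a set $S$ if she can afford it, $v_i(S)\ge\tau$, and $v_i(S)>v_i(X_i)$.

> **Procedure 1:** $\mathrm{Grow}(X,\tau)$
>
> While some agent $j$ wants the set $F$ of unallocated goods of $O_j$:
> 1. Let $S$ be an inclusion-minimal subset of $F$ that some agent wants.
> 2. If $j$ wants $S$, let $i=j$. Otherwise let $i$ be any agent who wants $S$.
> 3. Set $X_i\gets S$. The previous bundle of $i$ becomes unallocated.
>
> Return $X$.

**Lemma 2.** Procedure 1 terminates and lowers no agent's value. If it hands out a set $S\subseteq O_j$, then at termination $j$ does not want $S$, and nobody wants a proper subset of $S$.

*Proof.* Each iteration raises one value and leaves the others unchanged, and there are finitely many allocations. Both claims about $S$ hold just after it is handed out. Since values only rise, an agent who does not want a set never wants it later. ∎

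**Theorem 2.** Let $n\ge2$. Then $\mathrm{IP}_{\rm EFx}(n,R)=n$ for all $R\ge1$, and $\mathrm{IP}_{\rm EF1}(n,R)=n$ for all $R\ge n$.

*Proof.* Run Procedure 1 from the empty allocation with $\tau=1/n$. Suppose that $X_j=\emptyset$ at the end. Then $O_j$ is partitioned into its unallocated part and at most $n-1$ bundles. Agent $j$ can afford each of these parts and wants none of them, so each is worth less than $1/n$ to her. This contradicts $v_j(O_j)=1$.

Hence every agent has received a bundle and has value at least $1/n$. She therefore wants every affordable set that she strictly prefers to her bundle. By Lemma 2 the allocation is EFx, and so also EF1. Theorem 1 gives the lower bounds. ∎

## 4 EF1 Allocations for Bounded Budget Ratios

The EF1 instance above needs very different budgets. We now treat all ratios $R\le n$. Section 4.1 proves the lower bound, and Sections 4.2–4.4 prove the upper bound.

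### 4.1 The Lower Bound: Towers

A *tower* of height $h$ is an instance whose agents form a rooted tree, with the leaves on level $0$ and the root on level $h$. An agent on level $k$ has budget $b_k$ and owns $K_k$ goods. Each of them has cost $c_k=b_k/K_k$, value $1/K_k$ to her, and price $\pi_k\in[0,1/K_k]$. Level $k$ also has an integer *cap* $r_k\ge1$. We require $K_0=r_0=1$, and $r_k<K_k$ for $k\ge1$.

An agent on level $k+1$ has one child for each set of $r_{k+1}+1$ of her goods. The child values each good of that set at
$$x_k=\pi_{k+1}+u_k\Big(\frac1{K_k}-\pi_k\Big),\qquad\text{where}\quad u_k=\min_{t\in\{1,\dots,r_{k+1}+1\}}\frac{\lceil t\,c_{k+1}/c_k\rceil}{t}.$$
Here $\lceil t\,c_{k+1}/c_k\rceil$ is the number of her own goods that the child must drop to make room for $t$ goods of her parent. This rounding is what drives the construction when budgets are equal.

**Lemma 3.** Suppose that for all $k<h$,
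$$(r_{k+1}+1)\,c_{k+1}\le b_k\qquad\text{and}\qquad r_{k+1}\,x_k>r_k/K_k. \tag{1}$$
Then giving each agent her own goods maximizes the Nash welfare, and every EF1 allocation gives the root value at most $r_h/K_h$.

*Proof.* Suppose an affordable set of an agent on level $k<h$ contains $z$ of her own goods and $t$ goods of the set attached to her. Then $z+tu_k\le K_k$. The value of the set minus its price is at most
$$(z+tu_k)(1/K_k-\pi_k)\le K_k(1/K_k-\pi_k),$$
and her own bundle attains this bound. The same holds for the root, who values only her own goods. So Lemma 1 applies.

We show by induction that in an EF1 allocation, an agent on level $k$ holds at most $r_k$ of her own goods. This is trivial for $k=0$. Suppose an agent on level $k+1$ holds a set $S$ of $r_{k+1}+1$ of her own goods. The child attached to $S$ holds no good of $S$, so her value is at most $r_k/K_k$. By (1), she can afford $S$ and strictly prefers it even after any one good is removed. This contradicts EF1. ∎

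**Theorem 3.** For $n\ge2$ and $1\le R\le n$, we have $\mathrm{IP}_{\rm EF1}(n,R)\ge\exp\big(\Omega(\sqrt{\log n\cdot\log 2R})\big)$.

*Proof.* We build towers of height $h\ge3$. The first three levels have budget $1$ and the following parameters.

| level $k$ | $K_k$ | $r_k$ | $\pi_k$ |
|---|---|---|---|
| 0 | 1 | 1 | 0 |
| 1 | 294 | 24 | $1/588$ |
| 2 | 6 | 1 | 0 |

For $k=0,1$, the first condition of (1) is clear. For the second, $u_0=1/25$ gives $24x_0=\frac{24}{588}+\frac{24}{25}>1$, and $u_1=49$ gives $x_1=\frac1{12}>\frac{24}{294}$.

All higher levels have cap $1$. For $k\ge2$, condition (1) thus reads $2c_{k+1}\le b_k$ and $x_k>1/K_k$.

*Case $R<6$.* All budgets are $1$. For $k\ge2$, put
$$K_{k+1}=2K_k-1,\qquad \pi_k=\frac{k-2}{hK_h}.$$
Since $1/2<c_{k+1}/c_k<1$, we have $u_k=1$. Hence $x_k=1/K_k+\pi_{k+1}-\pi_k>1/K_k$, and clearly $2c_{k+1}\le1$. Here $K_h=5\cdot2^{h-2}+1>2^h$.

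*Case $R\ge6$.* Let $q=\lfloor R/3\rfloor\ge2$. For $k\ge3$, put
$$(b_k,K_k,\pi_k)=\begin{cases}(3q,\ qK_{k-1},\ 0)&k\text{ odd},\\[2pt] \big(1,\ K_{k-1},\ \tfrac{3}{5K_{k-1}}\big)&k\text{ even}.\end{cases}$$

- For even $k\ge2$, we have $c_{k+1}=3/K_k\le1/2$ and $u_k=3$. So $x_k\ge 3\cdot\frac2{5K_k}>\frac1{K_k}$.
- For odd $k\ge3$, we have $2c_{k+1}\le1\le b_k$ and $u_k\ge1/2$. So $x_k\ge\frac3{5K_k}+\frac1{2K_k}>\frac1{K_k}$.

Here $K_h=6q^{\lfloor(h-1)/2\rfloor}\ge q^{h/4}$, and $q^5\ge6(q+1)>2R$.

*Size.* In both cases, $(2R)^{h/20}\le K_h\le(2R)^{h+1}$. Let $C=\binom{294}{25}$. The tower has $C\prod_{k=2}^h\binom{K_k}2$ leaves, and every other agent has at least two children. So the number of agents is at most
$$2CK_h^{2h}\le2C(2R)^{3h^2}.$$

Suppose that $n\ge4C^2$ and $2R\le n^{1/54}$, and take $h=\lfloor\sqrt{\ln n/(6\ln 2R)}\rfloor\ge3$. The tower has at most $2C\sqrt n\le n$ agents, and Lemma 3 gives
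$$\ln \mathrm{IP}_{\rm EF1}(n,R)\ge\ln K_h\ge\frac h{20}\ln 2R=\Omega\big(\sqrt{\ln n\cdot\ln 2R}\big).$$

If $n\ge4C^2$ and $2R>n^{1/54}$, apply this bound to the smaller ratio $n^{1/54}/2\ge1$. It gives $n^{\Omega(1)}$, which suffices because $R\le n$.

For $n<4C^2$, it is enough that $\mathrm{IP}_{\rm EF1}(2,1)\ge2$, which follows from the example in [7, Theorem 1]. Both budgets are $1$. One agent owns two goods of cost and value $1/2$. The other owns a good of cost and value $1$, and values each of the first two goods at $3/2$. This allocation is optimal, and EF1 forbids the first agent to keep both of her goods. ∎

### 4.2 An Exchange Inequality

We turn to the upper bound. Let $g_i$ be a good of $O_i$ that $i$ values most, and let $s_i=v_i(g_i)>0$. Give each good $g\in O_j$ the *weight*
$$w(g)=2v_j(g)+c(g).$$
Then $w(O_j)\le R+2$. The next lemma is the only place in the upper bound where we use the optimality of $O$.

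**Lemma 4.** If $T\subseteq\bigcup_{j\ne i}O_j$ and $w(T)\le1$, then $v_i(T)\le s_i+w(T)$.

*Proof.* Let $\gamma=c(T)\le1$ and $y=\sum_{j\ne i}v_j(T\cap O_j)\le1/2$. Order the goods of positive cost in $O_i$ by increasing $v_i(g)/c(g)$. Let $D$ be the shortest prefix with $c(D)\ge\gamma\,c(O_i)$.

If $D$ is nonempty, then without its last good it carries less than a $\gamma$ fraction of the cost of $O_i$, and hence at most a $\gamma$ fraction of the value. So $v_i(D)\le\gamma+s_i$ in any case.

The set $(O_i\setminus D)\cup T$ costs at most $(1-\gamma)B_i+\gamma\le B_i$. Give it to $i$, and remove $T$ from the other bundles. The product of the other agents' values is at least $1-y$, so optimality implies
$$(1-v_i(D)+v_i(T))(1-y)\le1 .$$
Therefore $v_i(T)\le v_i(D)+\frac y{1-y}\le s_i+\gamma+2y=s_i+w(T)$. ∎

The term $s_i$ appears only once, even if $T$ is a union of several light sets. We use this in Lemmas 6 and 7.

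### 4.3 The Improvement Step: Procedure 2

Let $L=320(R+2)$, so that $L\ge960$. For the current allocation $X$, write $a_i=v_i(X_i)$.

Agent $i$ *blocks* a nonempty set $S$ if $v_i(S\setminus\{g\})>a_i$ for every $g\in S$. Budgets play no role in this definition. An agent who blocks a set also blocks all its supersets.

**Definition 3.** An allocation $X$ is *admissible* if the following hold.

- **(A1)** Nobody blocks any bundle.
- **(A2)** $a_i\ge s_i$ for all $i$.
- **(A3)** Every $X_i$ is contained in some $O_j$. If $j\ne i$, we call $i$ a *guest* of $j$, and require $v_j(X_i)\le a_j$ and $a_i\le La_j$.

The last inequality is the key restriction. It prevents an agent from losing her goods to someone who is far better off than she is.

> **Procedure 2:** EF1 with individual guarantees
> 1. Set $X_i\gets\{g_i\}$ for all $i$.
> 2. While some agent can replace her bundle by a set of unallocated goods that she strictly prefers, so that the result is an admissible allocation, let her do so.
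> 3. Return $\mathrm{Grow}(X,0)$.

The initial allocation is admissible, and Step 2 terminates because values only rise. In Lemmas 5–8, $X$ denotes the allocation at the end of Step 2.

Call agent $j$ *poor* if $a_j\le1/L$. For a poor agent $j$, let $F_j$ be the unallocated part of $O_j$, and put
$$\omega_j=La_j/5\le1/5 .$$
An agent $i\ne j$ is an *objector* of the poor agent $j$ if $s_i\ge4\omega_j$ and $i$ blocks some set $H\subseteq O_j$ with $w(H)\le\omega_j$. We call $H$ a *witness*.

**Lemma 5.** Let $j$ be poor. Every $T\subseteq F_j$ with $v_j(T)>a_j$ and $w(T)\le\omega_j$ is blocked by an objector of $j$.

*Proof.* Among the subsets of $T$ that are blocked by someone or are worth more than $a_j$ to $j$, let $S$ be inclusion-minimal. Note that raising an agent's value creates no new blocking, and preserves (A3) for her guests. So if nobody blocked $S$, agent $j$ could take it in Step 2. Hence some agent $i$ blocks $S$, and therefore also $T$.

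Let $P$ be $S$ with any one good removed, so that $v_i(P)>a_i$. By minimality, nobody blocks $P$, and $v_j(P)\le a_j$. In particular $i\ne j$. Moreover, $c(P)\le\omega_j\le B_i$.

Giving $P$ to $i$ thus meets every requirement of Step 2, except possibly $v_i(P)\le La_j$. As Step 2 has ended, $v_i(P)>La_j=5\omega_j$. Lemma 4 now gives $s_i>4\omega_j$, so $i$ is an objector of $j$. ∎

### 4.4 Counting the Poor Agents

Each agent is a guest of at most one agent. The same is true of objectors.

**Lemma 6.** Each agent is an objector of at most one poor agent.

*Proof.* Suppose $i$ is an objector of distinct agents $j$ and $j'$, with witnesses $H$ and $H'$. These sets are disjoint, each is worth more than $a_i\ge s_i$ to $i$, and their union has weight at most $2/5$. By Lemma 4,
$$2s_i<v_i(H\cup H')\le s_i+\omega_j+\omega_{j'}\le\tfrac32s_i ,$$
a contradiction. ∎

Next we show that an objector who is much better off than $j$ rarely blocks a light random subset of $F_j$. It therefore takes very many such objectors to keep $j$ poor.

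**Lemma 7.** If a poor agent $j$ has fewer than $1/(4a_j)$ guests, then
$$\sum_{i\text{ objector of }j}\Big(\frac{La_j}{10}\Big)^{a_i/(2\omega_j)}\ \ge\ \frac12 .$$

*Proof.* Write $a=a_j$ and $\omega=\omega_j$. Each bundle inside $O_j$ is worth at most $a$ to $j$, so $v_j(F_j)\ge1-\frac14-a\ge\frac12$. Form $T$ by including each good of $F_j$ independently with probability $16a$. Call $T$ *useful* if $v_j(T)>a$ and $w(T)\le\omega$.

*The set $T$ is useful with probability at least $1/2$.* The mean $\mu$ of $v_j(T)$ is at least $8a$. Every good of $O_j$ is worth at most $s_j\le a$ to $j$, so the variance is at most $a\mu$. Chebyshev's inequality gives
$$\Pr[v_j(T)\le a]\le \frac{a\mu}{(\mu-a)^2}\le\frac8{49}.$$
Also $\mathbb E[w(T)]\le16a(R+2)=\omega/4$, so $\Pr[w(T)>\omega]\le1/4$ by Markov's inequality. The two bounds sum to less than $1/2$.

*A useful set blocked by $i$ contains much of her witness.* Fix an objector $i$ of $j$ and a witness $H$. We have $v_i(H)>a_i\ge s_i\ge4\omega$. By Lemma 4, every $g\in H$ satisfies
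$$v_i(g)=v_i(H)-v_i(H\setminus\{g\})<(s_i+\omega)-a_i\le\omega. \tag{2}$$
If $T$ is useful and $i$ blocks it, then Lemma 4 applied to $H\cup T$ gives
$$v_i(H\setminus T)=v_i(H\cup T)-v_i(T)<(s_i+2\omega)-a_i\le2\omega<\tfrac12v_i(H). \tag{3}$$

*This event is unlikely.* Let $Z=v_i(H\cap T)/\omega$ and $t=v_i(H)/(2\omega)$. By (2), $Z$ is a sum of independent random variables with values in $[0,1]$, and $\mathbb E[Z]\le32at\le t$. By (3) and the Chernoff bound $\Pr[Z\ge t]\le(e\,\mathbb E[Z]/t)^t$,
$$\Pr[T\text{ is useful and }i\text{ blocks }T]\le(32ea)^t\le\Big(\frac{La}{10}\Big)^{a_i/(2\omega)} .$$
The last step uses $32e<96\le L/10$, $La\le1$ and $t>a_i/(2\omega)$.

By Lemma 5, every useful set is blocked by an objector of $j$. A union bound finishes the proof. ∎

**Lemma 8.** Every agent $i$ satisfies $a_i\ge L^{-2}\exp\big(-\sqrt{2\ln n\cdot\ln L}\big)$.

*Proof.* Define
$$\ell_i=\max\{0,\lfloor\log_L(1/a_i)\rfloor\},\qquad W_i=L^{\ell_i(\ell_i-1)/2}.$$
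An agent is poor exactly when $\ell_i\ge1$, and all other agents have $W_i=1$.

Let $j$ be poor, so that $La_j\le L^{-(\ell_j-1)}$. For every agent $i$, we have $\ell_j-\ell_i<1+\log_L(a_i/a_j)$. Moreover, for every real $d\ge0$,
$$\ell_j-\ell_i\le d\quad\Longrightarrow\quad W_i\ge L^{-(\ell_j-1)d}\,W_j\ge(La_j)^d\,W_j. \tag{4}$$
We claim that
$$\sum_{i\text{ guest of }j}W_i+\sum_{i\text{ objector of }j}W_i\ \ge\ 5W_j. \tag{5}$$

A guest $i$ has $a_i\le La_j$, so the integer $\ell_j-\ell_i$ is at most $1$. By (4), $W_i\ge La_jW_j$. If there are at least $1/(4a_j)$ guests, they contribute at least $LW_j/4$, and (5) holds.

Otherwise, consider an objector $i$, and put $d=a_i/(2\omega_j)\ge2$. Then $a_i/a_j=2dL/5$, so
$$\ell_j-\ell_i<2+\log_L(2d/5)\le d .$$
By (4), $W_i\ge(La_j)^dW_j\ge100\,(La_j/10)^dW_j$. By Lemma 7, the objectors contribute at least $50W_j$. This proves (5).

Now sum (5) over all poor agents $j$. Each agent appears at most once as a guest and, by Lemma 6, at most once as an objector. Hence
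$$5\sum_{j\text{ poor}}W_j\le2\sum_iW_i\le2\sum_{j\text{ poor}}W_j+2n .$$
So $W_i\le n$ for all $i$, which gives $\ell_i\le1+\sqrt{2\log_Ln}$. The lemma follows from $a_i>L^{-\ell_i-1}$. ∎

We can now prove the main theorem.

**Theorem 4.** Let the budgets lie in $[1,R]$, and let $L=320(R+2)$. Procedure 2 returns an EF1 allocation $Y$ with $\mathrm{NSW}(Y)\ge\frac12\mathrm{NSW}(O)$ and
$$v_i(Y_i)\ \ge\ L^{-2}\exp\big(-\sqrt{2\ln n\cdot\ln L}\big)\cdot v_i(O_i)\qquad\text{for every agent }i .$$
Consequently, for $n\ge2$ and $1\le R\le n$,
$$\mathrm{IP}_{\rm EF1}(n,R)=\exp\Big(\Theta\big(\sqrt{\log n\cdot\log 2R}\,\big)\Big).$$

*Proof.* Step 3 lowers no value, so the individual bound follows from Lemma 8.

A bundle of $Y$ that remains from Step 2 is still blocked by nobody, and the same is then true of its subsets. For a bundle handed out in Step 3, Lemma 2 shows that nobody strictly prefers an affordable proper subset of it. So $Y$ is EF1.

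For the Nash welfare we use the counting argument of [2]. Let $k_j$ be the number of bundles of $Y$ inside $O_j$, so that $\sum_jk_j=n$. By (A3) and Lemma 2, each of them is worth at most $v_j(Y_j)$ to $j$. So is the unallocated part of $O_j$, because Procedure 1 has stopped. Thus $v_j(Y_j)\ge1/(k_j+1)$. The numbers $k_j+1$ have average $2$, so AM–GM gives $\mathrm{NSW}(Y)\ge1/2$.

Finally, $\ln L=O(\ln2R)$, and $\ln 2R\le2\ln n$ when $n\ge2$ and $R\le n$. Hence
$$2\ln L+\sqrt{2\ln n\cdot\ln L}=O\big(\sqrt{\ln n\cdot\ln2R}\big).$$
Theorem 3 gives the matching lower bound. ∎

The proof shows slightly more than Definition 1 requires. For all $i,j$, a single good can be removed from $Y_j$ so that $i$ strictly prefers no affordable subset of the rest. Theorem 4 therefore also holds for the notion that [10] calls strong feasible EF1 between agents.

## 5 Envy-Free Allocations of Divisible Goods

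In this section a bundle specifies a fraction of each good, and costs and values are linear. The benchmark $O$ maximizes the Nash welfare over fractional allocations. An allocation $X$ is *envy-free* (EF) if, for all $i,j$, we have $v_i(S)\le v_i(X_i)$ whenever $S\le X_j$ coordinatewise and $i$ can afford $S$.

For lower bounds we use *divisible towers*. These are trees with levels $0,\dots,h$ in which every agent above level $0$ has $\Delta$ children. Level $k$ has a budget $b_k$ and a parameter $\mu_k\in[0,1/b_k]$. An agent on level $k$ owns one good, of cost $b_k$ and value $1$. If $k<h$, she values her parent's good at
$$x_k=1+(\mu_k-\mu_{k+1})\,b_{k+1},$$
which will always be positive.

**Lemma 9.** In a divisible tower, giving each agent her own good maximizes the Nash welfare. Given an EF allocation, let $t_k$ be the largest fraction of her own good that an agent on level $k$ holds. Then for $k<h$,
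$$\min\{t_{k+1},\ b_k/b_{k+1}\}\le t_k/x_k+1/\Delta. \tag{6}$$

*Proof.* Price the goods of level $k$ at $1-\mu_kb_k$. For an agent on level $k$, value minus price equals $\mu_k$ times cost on the goods she values. So Lemma 1 applies.

Take an agent who attains $t_{k+1}$. One of her children holds at most $1/\Delta$ of her good, and so has value at most $t_k+x_k/\Delta$. This child can afford the fraction $\min\{t_{k+1},b_k/b_{k+1}\}$ of that good, so envy-freeness gives (6). ∎

**Lemma 10.** $\mathrm{IP}_{\rm EF}(n,R)\le\mathrm{IP}_{\rm EF1}(n,R)$.

*Proof.* Cut each agent's share of each good in $O$ into $m$ equal indivisible pieces, and discard whatever $O$ leaves unallocated. The allocation $O$ is still optimal. So there is an EF1 allocation $X^m$ of the pieces in which all values are at least $1/\mathrm{IP}_{\rm EF1}(n,R)$. Along a subsequence, $X^m$ converges to a fractional allocation $X$ with the same guarantee.

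Let $S\le X_j$ be affordable for $i$. Round the coordinatewise minimum of $S$ and $X^m_j$ down to a set $S^m$ of pieces of $X_j^m$, losing at most $1/m$ of each good. Then $i$ can afford $S^m$, and $S^m\to S$. By EF1,
$$v_i(X_i^m)\ge v_i(S^m)-\max_gv_i(g)/m .$$
In the limit, $v_i(X_i)\ge v_i(S)$. ∎

**Theorem 5.** For divisible goods, the following hold.

1. $\mathrm{IP}_{\rm EF}(n,1)\le e$ for all $n$, and $\mathrm{IP}_{\rm EF}(n,1)\to e$ as $n\to\infty$.
2. For fixed $R>1$ and $n\to\infty$, $\mathrm{IP}_{\rm EF}(n,R)=\exp(\Theta(\sqrt{\log n}))$, with constants depending on $R$.
3. For $R\ge n\ge2$, $\mathrm{IP}_{\rm EF}(n,R)=n$.

*Proof.* **Part 1.** The allocation $O$ maximizes $\sum_i\ln v_i(X_i)$ subject to linear constraints. The KKT conditions give $\pi(g)\ge0$ and $\mu_i\ge0$ with $v_i(g)\le\pi(g)+\mu_ic(g)$. Equality holds when $O_i$ contains a positive amount of $g$, and $\mu_ic(O_i)=\mu_i$. Hence $\pi(O_j)=1-\mu_j$, so $\mu_j\le1$ and
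$$v_i(O_j)\le1-\mu_j+\mu_i\le e^{\mu_i-\mu_j}.$$
Set $X_i=e^{\mu_i-1}O_i$. Then $v_i(X_j)\le e^{\mu_i-1}=v_i(X_i)$. So $X$ is EF, and all values are at least $1/e$.

For the lower bound, take a divisible tower with $b_k=1$ and $\mu_k=1-k/h$, so that $x_k=1+1/h$. By (6), the root has value $t_h\le(1+1/h)^{-h}+h/\Delta$. With $\Delta=h^2$, this bound tends to $1/e$.

**Part 2.** The upper bound follows from Lemma 10 and Theorem 4. For the lower bound, take $h=2m+1$. Odd levels have $b_k=R$ and $\mu_k=0$. Even levels have $b_k=1$, with $\mu_0=1$ and $\mu_k=\frac{R-1}{2R}$ for $k\ge2$. Then
$$x_0=R+1,\qquad x_k=\tfrac{R+1}{2R}\ \ (k\text{ odd}),\qquad x_k=\tfrac{R+1}2\ \ (k\ge2\text{ even}).$$
Let $\Gamma=\frac{(R+1)^2}{4R}>1$. By (6),
$$\min\{t_1,\tfrac1R\}\le\tfrac1{R+1}+\tfrac1\Delta,\qquad \min\{t_{k+2},\tfrac1R\}\le\tfrac{t_k}\Gamma+\tfrac2\Delta\quad(k<h\text{ odd}).$$

Put $\eta=\frac{2\Gamma}{(\Gamma-1)\Delta}$, so that $\eta/\Gamma+2/\Delta=\eta$. Choose $\Delta=O(\Gamma^m)$ large enough that $\eta<\frac{\Gamma^{-m}}{R(R+1)}$. Induction gives
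$$t_{2i+1}\le\frac{\Gamma^{-i}}{R+1}+\eta\qquad(0\le i\le m),$$
because the right side is always below $1/R$, so each minimum above is attained by its first term. The root thus has value less than $\Gamma^{-m}$. The tower has at most $2\Delta^h=e^{O(m^2)}$ agents, so we may take $m=\Omega(\sqrt{\log n})$.

**Part 3.** The upper bound follows from Lemma 10 and Theorem 2. For the lower bound, take $h=1$, $\Delta=n-1$, $(b_0,\mu_0)=(1,1)$ and $(b_1,\mu_1)=(n,0)$, so that $x_0=n+1$. The unique best affordable bundle of a leaf is a $1/n$ fraction of the root's good. If the root held more than $1/n$ of that good, envy-freeness would require each of the $n-1$ leaves to hold $1/n$ of it, which is impossible. ∎

## 6 Conclusion and Open Problems

Under budgets, fairness costs only a constant factor in Nash welfare, but it can cost one agent an unbounded factor. We determined that factor exactly for EFx, and up to a constant in the exponent for EF1.

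The constant in the exponent remains open. For equal budgets, our towers have $2^{h^2+O(h)}$ agents. Together with Theorem 4, this places the price of EF1 between $\Omega(2^{\sqrt{\log_2n}})$ and $O(2^{4.5\sqrt{\log_2n}})$.

It is also natural to ask how far EF1 must be relaxed before every agent can keep a constant fraction under equal budgets. The optimum itself satisfies EF1 up to a factor of $4$ [11]. We do not know the smallest factor that suffices, or the individual price of envy-freeness up to two goods.

## References

[1] R. Abebe, R. Cole, V. Gkatzelis and J. D. Hartline. A truthful cardinal mechanism for one-sided matching. SODA 2020. arXiv:1903.07797.

[2] S. Barman and M. Suzuki. Compatibility of fairness and Nash welfare under subadditive valuations. arXiv:2407.12461.

[3] I. Caragiannis, N. Gravin and X. Huang. Envy-freeness up to any item with high Nash welfare: The virtue of donating items. EC 2019. arXiv:1902.04319.

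[4] I. Caragiannis, D. Kurokawa, H. Moulin, A. D. Procaccia, N. Shah and J. Wang. The unreasonable fairness of maximum Nash welfare. *ACM Transactions on Economics and Computation* 7(3), 2019.

[5] B. R. Chaudhury, T. Kavitha, K. Mehlhorn and A. Sgouritsa. A little charity guarantees almost envy-freeness. *SIAM Journal on Computing* 50(4), 2021.

[6] R. Cole, V. Gkatzelis and G. Goel. Mechanism design for fair division: Allocating divisible items without payments. EC 2013.

[7] M. Garbea, V. Gkatzelis and X. Tan. EFx budget-feasible allocations with high Nash welfare. ECAI 2023. arXiv:2305.02280.

[8] J. Garg, Y. Tao and L. A. Végh. Tight efficiency bounds for the Probabilistic Serial and related mechanisms. arXiv:2507.03359.

[9] T. Hu, L. Mei and G. Zhang. Computing EF1 allocations under budget constraints in polynomial time. arXiv:2611.12740.

[10] E. Lim and N. Teh. Computing feasible EF1 allocations under generalized assignment constraints. arXiv:2611.34488.

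[11] X. Wu, B. Li and J. Gan. Budget-feasible maximum Nash social welfare is almost envy-free. IJCAI 2021. arXiv:2012.03766.
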